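\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Td}{\mathcal{T}_{\rm det}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}_1}
\newcommand{\bgam}{\boldsymbol{\gamma}}
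\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cv}{conv}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\interior}{int}

\title{Deterministic Query Complexity\\ of Goldstein Stationarity at Small Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic algorithms that use a local oracle to find a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function on $\RR^d$ with initial gap at most $\Delta$. The known exponential lower bounds raise $L/\epsilon$ to a power of at most $d/2$ and do not grow as the radius $\delta$ shrinks. We show that for small radii the exponent is $d-1$. If $\Delta/(L\delta)\ge(L/\epsilon)^{J+1}$ for a positive integer $J$, then every deterministic algorithm needs $\Omega((cL/\epsilon)^{(d-1)J/(J+d-1)})$ calls, where $c>0$ is absolute. In particular, $(cL/(6\epsilon))^{d-1}$ calls are needed once $\delta$ is small enough. A deterministic algorithm based on function values attains the exponent $d-1$, and in each fixed dimension its cost is polylogarithmic in $1/\delta$.
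\end{abstract}

{\small
\noindent\textbf{Key words.} Goldstein stationarity, deterministic oracle complexity, resisting oracles, multiscale constructions

\smallskip
\noindent\textbf{MSC codes.} 90C60, 90C56, 68Q25\par}

\section{Introduction}

A Lipschitz function that is neither smooth nor convex may have no small subgradient that an algorithm can locate in finitely many steps. Complexity results for such functions therefore use a relaxed target, due to Goldstein \cite{Goldstein}. It asks for a point whose $\delta$-neighborhood contains Clarke subgradients that can be averaged to a vector of norm at most $\epsilon$. Randomized first-order methods reach this target with a number of queries that does not depend on the dimension $d$ \cite{Zhang,Davis,TZS}. Deterministic methods cannot do so \cite{Jordan,TianSo}.

The cost of determinism was recently shown to be exponential. Let $L$ bound the Lipschitz constant, let $\Delta$ bound the initial gap, and suppose that $\delta<\Delta/L$. For $d\ge3$ and $\epsilon<L/3$, Ding and Yuan \cite[Theorems~2.2 and~2.3]{DY} proved that the deterministic query complexity $\Td$ satisfies
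\begin{equation}
\left\lfloor\left(\frac{L-\epsilon}{2\epsilon}\right)^{(d-2)/2}\right\rfloor
\le\Td\le
1+\left(\frac{2\Delta}{\delta\epsilon}+1\right)\left(1+\frac{4L}{\epsilon}\right)^d .
\label{eq:known}
\end{equation}
Independently, Kornowski \cite[Theorem~3.1]{Kornowski} proved the lower bound $(L/(32\epsilon))^{d/2}$ for $\epsilon<L/32$ and $d\ge\lceil2\log_2(L/(8\epsilon))\rceil$.

The exponents on the two sides of \eqref{eq:known} differ by a factor of about two, and the lower bounds do not involve $\delta$. Both features have the same origin. The proofs assign the value zero to all queries and then look for a single descent direction that is not aligned with any difference of two queries. With $T$ queries there are about $T^2$ differences, and each excludes a fraction of roughly $(\epsilon/L)^d$ of the directions. Ding and Yuan leave the joint dependence on dimension and accuracy open \cite[Section~6.1]{DY}. We determine the exponent of $L/\epsilon$ when the radius is small.

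\subsection{Contributions}

Theorem~\ref{thm:main} gives a lower bound that increases as $\delta$ decreases. It holds in the oracle model of \cite{DY}, for every $d\ge2$. When $\Delta/(L\delta)\ge(L/\epsilon)^{J+1}$, the exponent of $L/\epsilon$ is
\[
\frac{(d-1)J}{J+d-1}.
\]
For $d\ge3$ this exceeds $d/2$ as soon as $J\ge d+4$, and it tends to $d-1$ as $J$ grows. For small radii, the lower bound in \eqref{eq:known} is therefore at least squared, up to an absolute constant in the base. The proof moves the minimizer after every query, and it imposes one condition per query instead of one per pair.

Theorem~\ref{thm:upper} shows that the limiting exponent is correct. It gives a deterministic zeroth-order algorithm whose cost in fixed dimension is $(L/\epsilon)^{d-1}$ times a power of $\log(\Delta/(\delta\epsilon))$. Thus $d-1$ is the least exponent compatible with polylogarithmic dependence on $1/\delta$. Over a wide range of small radii, the two theorems give $\Td=(L/\epsilon)^{(1+o(1))(d-1)}$ uniformly in $d$; see Corollary~\ref{cor:tight}.

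The improvement requires both $\epsilon/L$ and $L\delta/\Delta$ to be small. It does not replace the earlier lower bounds when $\Delta/(L\delta)$ is a fixed constant.

\subsection{Related work}

\paragraph{Lower bounds for nonsmooth stationarity.}
The closest results are \cite{DY,Kornowski}, which strengthen the linear bounds of \cite{Jordan,TianSo}. Ding and Yuan \cite{DY2} extend exponential hardness to constrained problems. Kornowski \cite{Kornowski2} proves a lower bound of order $\delta^{-1}\epsilon^{-3}$ for zero-respecting algorithms in sufficiently large dimension. Kornowski and Shamir \cite{KS} show that getting close to a point with a small subgradient takes exponentially many queries even with randomization. Our algorithm achieves that stronger target.

\paragraph{Hidden paths and local search.}
Placing the solution at the end of a hidden path is a classical method, used by Hirsch, Papadimitriou, and Vavasis \cite{HPV} for fixed points and by Vavasis \cite{Vavasis} for smooth stationarity. Random paths appear in the local-search bounds of Aldous \cite{Aldous} and Aaronson \cite{Aaronson}, and in the planar bound of Bubeck and Mikulincer \cite{BM}. Llewellyn, Tovey, and Trick \cite{LTT} use an adaptive adversary for deterministic local search on graphs. For smooth functions in fixed dimension, Ou, Paudice, and Wang \cite{OPW} use nested paths, extend them between blocks of queries, and mask the extensions near earlier queries. Our construction follows these general ideas. In the smooth setting, gradient descent limits the exponent of $1/\epsilon$ to two. Here the exponent grows with $d$, and the path has to remain hidden although the Lipschitz bound forces deep valleys to be wide.

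\paragraph{Trapping algorithms.}
Our upper bound adapts gradient-flow trapping, introduced in \cite{BM} and developed by Hollender and Zampetakis \cite{HZ} for smooth objectives. From that work we take the boundary inequality, which is of the type in Ekeland's principle \cite{Ekeland}, and the gradual increase of its slope. We use spheres in place of faces of boxes and require only Lipschitz continuity.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model and states the results. Section~\ref{sec:construction} builds a sequence of objectives from a path and a list of points. Section~\ref{sec:lower} selects the path and proves the lower bound. Section~\ref{sec:upper} contains the algorithm, and Section~\ref{sec:scope} discusses what remains open.

\section{Problem formulation and complexity bounds}
\label{sec:model}

\subsection{Notation and nonsmooth preliminaries}

We write $\BB_r(\bx)$ and $\BB_r^\circ(\bx)$ for closed and open Euclidean balls, $[\bx,\by]$ for a segment, and $\Pi_C$ for the projection onto a closed convex set $C$. We set $a_+=\max\{a,0\}$ and $\dist(\bx,\varnothing)=+\infty$. Logarithms without a subscript are natural. For $\bx\ne\mathbf0$, let $\dir(\bx)=\bx/\norm{\bx}$. The triangle inequality gives
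\begin{equation}
\norm{\dir(\bx)-\dir(\by)}\le\frac{2\norm{\bx-\by}}{\norm{\bx}}
\qquad(\bx,\by\ne\mathbf0).
\label{eq:dir}
\end{equation}

For a locally Lipschitz $f$, the Clarke subdifferential $\partial f(\bx)$ is the convex hull of all limits of gradients taken at points tending to $\bx$ \cite[Theorem~2.5.1]{Clarke}. It depends only on the values of $f$ near $\bx$. We use three rules from \cite[Section~2.3]{Clarke}. A local minimizer $\bx$ satisfies $\mathbf0\in\partial f(\bx)$. Sums satisfy $\partial(f+g)\subseteq\partial f+\partial g$. For finitely many functions,
\begin{equation}
\partial\bigl(\min_i g_i\bigr)(\bx)\subseteq\cv\bigcup_i\partial g_i(\bx).
\label{eq:min-rule}
\end{equation}
The Goldstein subdifferential is
\[
\partial_\delta f(\bx)=\cv\bigcup_{\by\in\BB_\delta(\bx)}\partial f(\by),
\]
and $\bx$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if $\dist(\mathbf0,\partial_\delta f(\bx))\le\epsilon$. If one unit vector has inner product at least $a$ with every subgradient on $\BB_\delta(\bx)$, then this distance is at least $a$.

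\subsection{Function class, algorithms, and query counts}

We use the model of \cite{DY,TianSo}. The class $\mathcal F_d(L,\Delta;\bx_0)$ consists of the $L$-Lipschitz functions $f:\RR^d\to\RR$ with $f(\bx_0)-\inf f\le\Delta$. A \emph{local oracle} answers a query $\bq$ with a locally Lipschitz function that equals $f$ on an undisclosed neighborhood of $\bq$.

A deterministic algorithm $A$ knows $d,L,\Delta,\bx_0,\delta,\epsilon$ and queries $\bx_0$ first. Its behavior does not change if a response is replaced by a function that agrees with it near the query point. It may query anywhere, may return an unqueried point, and may perform any finite computation with exact real numbers between calls.

Let $\tau_A(f)$ be the number of calls if $A$ returns a $(\delta,\epsilon)$-Goldstein stationary point of $f$, and let $\tau_A(f)=+\infty$ otherwise. The deterministic query complexity is
\[
\Td=\inf_A\ \sup_{f\in\mathcal F_d(L,\Delta;\bx_0)}\tau_A(f).
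\]

\subsection{Main theorems}

Throughout, $c=10^{-8}$. We have not tried to optimize the absolute constants.

\begin{theorem}[Radius-dependent query complexity lower bound]
\label{thm:main}
Let $d\ge2$ and $J\ge1$ be integers, let $\bx_0\in\RR^d$, and let $L,\Delta,\delta,\epsilon>0$ satisfy
\begin{equation}
\frac{\Delta}{L\delta}\ge\left(\frac L\epsilon\right)^{J+1}.
\label{eq:radius}
\end{equation}
Let $T\ge1$ be an integer with
\begin{equation}
T+1\le\left(\frac{cL}{\epsilon}\right)^{(d-1)J/(J+d-1)}.
\label{eq:budget}
\end{equation}
Then each deterministic algorithm $A$ with a local oracle has $\tau_A(f)>T$ for some $f\in\mathcal F_d(L,\Delta;\bx_0)$. On this $f$, none of the first $T$ queries is $(\delta,\epsilon)$-Goldstein stationary, and neither is an output produced within $T$ calls.
\end{theorem}

\begin{theorem}[Zeroth-order bound with polylogarithmic radius dependence]
\label{thm:upper}
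Let $d\ge2$, $0<\epsilon<L$, and $0<\delta\le\Delta/\epsilon$. Set
\[
\Gamma=\frac{8\Delta}{\delta\epsilon},\qquad
n_1=\lceil\log_2\Gamma\rceil,\qquad
n_d=\left\lceil\frac{\log_2\Gamma}{d}\right\rceil.
\]
There is a deterministic algorithm that, for every $f\in\mathcal F_d(L,\Delta;\bx_0)$, uses at most
\begin{equation}
\min\left\{n_1\left(\frac{10^4n_1L}{\epsilon}\right)^{d-1},\
\left(\frac{10^4n_dL}{\epsilon}\right)^{d}\right\}
\label{eq:upper}
\end{equation}
function values and returns a point within distance $\delta$ of some $\by$ with $\dist(\mathbf0,\partial f(\by))\le\epsilon$. In particular, the output is $(\delta,\epsilon)$-Goldstein stationary.
\end{theorem}

\begin{corollary}[The exponent at small radii]
\label{cor:tight}
Let $d\ge2$, $\omega=L/\epsilon\ge e^2$, and $K=\Delta/(L\delta)\ge1$.
\begin{enumerate}[(i)]
\item If $\log K\ge d\log^2\omega$, then $\Td\ge(c\omega/6)^{d-1}$.
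\item For fixed $d$, the least $a$ such that $\Td=O(\omega^a\log^b(\omega K))$ for some constant $b$ is $a=d-1$.
\item Write $K=\omega^{\beta d}$. If $\omega\to\infty$, $\beta\to\infty$, and $\log\beta=o(\log\omega)$, then
\[
\Td=\omega^{(1+o(1))(d-1)},
\]
uniformly in $d\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume \eqref{eq:radius} and let $E$ be the right side of \eqref{eq:budget}. Theorem~\ref{thm:main} and the initial call give $\Td\ge\max\{1,\lfloor E\rfloor\}\ge E/2$.

For (i), take $J=\lfloor d\log\omega\rfloor-1\ge(d-1)\log\omega$. Then $(c\omega)^{(d-1)/(J+d-1)}\le e$, so $E\ge(c\omega/3)^{d-1}$. For (ii), the first term in \eqref{eq:upper} shows that $a=d-1$ is possible. Part (i) with $\log K=d\log^2\omega$ excludes any smaller value.

For the lower bound in (iii), take $J=\lfloor\beta d\rfloor-1$, so that $J/(J+d-1)\to1$ uniformly in $d$. For the upper bound, $\Gamma=8\omega K$ gives $n_d=O(\beta\log\omega)=\omega^{o(1)}$. If $d\le\log\omega$, then $n_1\le dn_d=\omega^{o(1)}$, and we use the first term in \eqref{eq:upper}. Otherwise $d=(1+o(1))(d-1)$, and we use the second.
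\end{proof}

\section{A multiscale construction}
\label{sec:construction}

This section does not refer to an algorithm. Its input is a polygonal path together with points $\bq_1,\ldots,\bq_N$ that keep a prescribed distance from it.

\subsection{Overview of the construction}

We start from the cone $f_0(\bx)=\lambda\norm{\bx}$, whose small slope $\lambda$ will be comparable to $\epsilon/L$. Step $k$ moves the minimizer from a point $\bc_{k-1}$ to a point $\bc_k$ by lowering the function on a narrow \emph{channel} between them. If the channel has opening angle $\theta$, there are about $\theta^{-(d-1)}$ distinct directions for it, and one query blocks only a few. This is the source of the exponent $d-1$.

The difficulty is that a channel must be at least as wide as it is deep. As the minimum value falls, the surrounding values become high by comparison, and narrow channels cease to exist. We deal with this in two ways. First, every $m^j$th step is long, with length proportional to $\Lambda^j$ or more, so that it leaves the region disturbed by the shorter steps. Second, each step also lowers the function on a \emph{fan} in front of $\bc_k$. The fan is a conical sector from which the shadows of earlier queries, as seen from $\bc_k$, have been removed. Those queries keep their values and sit on ridges directed away from $\bc_k$. The fan is star-shaped, so the ridges create no stationary points.

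The resulting functions are complicated near the ridges. We show that later steps never modify them there. On every region that is modified later, $f_k$ equals an explicit minimum $h_k$ of radial functions. Nonstationarity is then checked one step at a time.

\subsection{Choice of scales and path}

Fix an integer $m\ge2$ and numbers $\lambda,\delta>0$. Set
\begin{equation}
\mu=100m\lambda,\qquad
\theta=100\mu,\qquad
\Lambda=\frac m\mu,\qquad
\kappa=\frac{40\delta}{\lambda},\qquad
\ell=\frac\kappa\lambda,
\label{eq:parameters}
\end{equation}
and assume that $\theta\le10^{-3}$. The \emph{level} $\nu(k)$ of an integer $k\ge1$ is the largest $j\ge0$ such that $m^j$ divides $k$. Define
\[
R_k=\ell\Lambda^{\nu(k)},\qquad t_0=0,\qquad t_k=R_1+\cdots+R_k.
\]
Let $I$ be a block of consecutive positive integers, all of level less than $j$. It lies strictly between consecutive multiples of $m^j$, so it has at most $m^{j-i}$ elements of level $i$. Since $m/\Lambda=\mu$,
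\begin{equation}
\sum_{k\in I}R_k\le\sum_{i=0}^{j-1}m^{j-i}\ell\Lambda^i\le2\mu\ell\Lambda^j.
\label{eq:block}
\end{equation}

Let $\pi(\bx)=\ip{\be}{\bx}$, let $\mathbf P$ be the orthogonal projection onto $\be^\perp$, and define the convex cone
\[
\KK=\{\bx:\norm{\mathbf P\bx}\le\pi(\bx)/20\}.
\]
Each unit vector of $\KK$ is within $1/20$ of $\be$. Given $\bv_1,\ldots,\bv_N\in\be^\perp$ of norm at most $1/50$, define for $t\in\RR$
\[
s_k(t)=\min\{(t-t_{k-1})_+,R_k\},\qquad
\bgam(t)=t\be+\sum_{k=1}^Ns_k(t)\bv_k,
\]
and put $\bc_k=\bgam(t_k)$. Thus $\bc_0=\mathbf0$ and $\bc_k=\bc_{k-1}+R_k(\be+\bv_k)$. The path $\bgam$ is $1.001$-Lipschitz, its transverse part $\mathbf P\bgam$ is $(1/50)$-Lipschitz, and $\bgam(t')-\bgam(t)\in\KK$ whenever $t'\ge t$.

Let $\sigma_i(t)=\max_{i\le k\le N}s_k(t)$. We say that the path \emph{clears} the points $\bq_1,\ldots,\bq_N$ if
\begin{equation}
\norm{\bq_i-\bgam(t)}\ge5\theta\sigma_i(t)
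\qquad(1\le i\le N,\ t\in\RR).
\label{eq:clear}
\end{equation}

\subsection{Construction of the functions}

Set $a_0=0$ and $a_k=a_{k-1}-\lambda\norm{\bc_k-\bc_{k-1}}-\kappa$, and let
\[
b_k(\bx)=a_k+\lambda\norm{\bx-\bc_k}.
\]
The triangle inequality and $\kappa=\lambda\ell\le\lambda R_k$ give
\begin{equation}
\kappa\le b_{k-1}(\bx)-b_k(\bx)\le
\min\{\kappa+2\lambda\norm{\bx-\bc_{k-1}},\ 4\lambda R_k\}.
\label{eq:cones}
\end{equation}
For $1\le k\le N$, the channel and the fan are
\begin{align*}
Q_k&=\cv\bigl(\{\bc_{k-1}\}\cup\BB_{\theta R_k}(\bc_k)\bigr)
=\bigcup_{0\le s\le R_k}\BB_{\theta s}(\bgam(t_{k-1}+s)),\\
F_k&=\bigl\{\bx\in(\bc_k+\KK)\cap\BB_{R_k/4}(\bc_k):
\dist(\bq_i,[\bc_k,\bx])\ge\theta R_k\text{ for all }i<k\bigr\}.
\end{align*}
Their union $\Omega_k=Q_k\cup F_k$ is compact and star-shaped about $\bc_k$. Define
\begin{align*}
\psi_k(\bx)&=b_k(\bx)+\dist(\bx,\Omega_k),\\
U_k&=\{\bx:\dist(\bx,\Omega_k)<\mu(\norm{\bx-\bc_{k-1}}+\ell)\}.
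\end{align*}
The objectives are $f_0=b_0$ and
\begin{equation}
f_k=\begin{cases}
\min\{f_{k-1},\psi_k\}&\text{on }U_k,\\
f_{k-1}&\text{outside }U_k.
\end{cases}
\label{eq:fk}
\end{equation}
Note that $f_k$ depends only on $\bv_1,\ldots,\bv_k$ and $\bq_1,\ldots,\bq_{k-1}$. The comparison functions are
\[
\phi_0=b_0,\qquad
\phi_k(\bx)=b_k(\bx)+(\norm{\bx-\bc_k}-R_k/4)_+,\qquad
h_k=\min_{0\le i\le k}\phi_i.
\]
The functions $\psi_k$ and $h_k$ are $2$-Lipschitz. By \eqref{eq:cones}, we have $h_k\ge b_k$ and $b_k\le f_k\le b_0$.

The first lemma says that $h_k$ rises slowly from $\bc_k$ at every scale.

\begin{lemma}[Growth of the comparison function]
\label{lem:growth}
For all $\bx$ and $0\le k\le N$, we have $h_k(\bx)\le b_k(\bx)+64m\lambda\norm{\bx-\bc_k}$. Consequently, for $k\ge1$,
\begin{equation}
h_{k-1}(\bx)+12\delta<b_k(\bx)+\mu(\norm{\bx-\bc_{k-1}}+\ell),
\label{eq:growth}
\end{equation}
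and
\begin{equation}
\psi_k>h_{k-1}+12\delta\quad\text{outside }U_k.
\label{eq:margin}
\end{equation}
\end{lemma}

\begin{proof}
Let $j\ge0$ be the least integer with $\norm{\bx-\bc_k}\le\ell\Lambda^j/8$, and put $i=m^j\lfloor k/m^j\rfloor$. By \eqref{eq:block}, $t_k-t_i\le2\mu\ell\Lambda^j$, so $\norm{\bx-\bc_i}\le\ell\Lambda^j/4$. Either $i=0$ or $R_i\ge\ell\Lambda^j$. In both cases $h_k(\bx)\le\phi_i(\bx)=b_i(\bx)$. If $j=0$, then $i=k$ and the first claim follows. If $j\ge1$, then \eqref{eq:cones} and the minimality of $j$ give
\[
b_i(\bx)-b_k(\bx)\le4\lambda(t_k-t_i)\le8m\lambda\ell\Lambda^{j-1}
\le64m\lambda\norm{\bx-\bc_k}.
\]
For \eqref{eq:growth}, apply the first claim to $h_{k-1}$ and use \eqref{eq:cones}, together with $(64m+2)\lambda\le\mu$ and $\kappa+12\delta<\mu\ell$. The definition of $U_k$ then gives \eqref{eq:margin}.
\end{proof}

Call $\bx\in\overline{U_k}$ a \emph{fan point} of step $k$ if $\dist(\bx,F_k)\le\dist(\bx,Q_k)$, and a \emph{channel point} otherwise.

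\begin{lemma}[Location of the modified regions]
\label{lem:location}
Let $\bx\in\overline{U_k}$.
\begin{enumerate}[(i)]
\item If $\bx$ is a channel point, then $\norm{\bx-\bgam(t_{k-1}+s)}\le2\theta s+2\mu\ell$ for some $s\in[0,R_k]$.
\item If $\bx$ is a fan point, then $\dist(\bx,F_k)\le3\mu R_k$ and $\bx\in\bc_{k-1}+\KK$.
\item In both cases $\norm{\bx-\bc_{k-1}}\le2R_k$. Moreover, for each $0\le i<k$, either $\norm{\bx-\bc_i}\le\theta\ell$ or $\bx\in\bc_i+\KK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\by$ be a nearest point of $\Omega_k$, chosen in $F_k$ if $\bx$ is a fan point. The definition of $U_k$ gives
\[
\norm{\bx-\by}\le\frac{\mu}{1-\mu}\bigl(\norm{\by-\bc_{k-1}}+\ell\bigr).
\]
If $\by\in\BB_{\theta s}(\bgam(t_{k-1}+s))$, then $\norm{\by-\bc_{k-1}}\le1.01s$, and (i) follows. If $\by\in F_k$, then $\norm{\by-\bc_{k-1}}\le1.3R_k$, so $\norm{\bx-\by}\le3\mu R_k$. In that case $\bx-\bc_{k-1}$ is the sum of $R_k(\be+\bv_k)+(\bx-\by)$ and $\by-\bc_k$, both of which lie in $\KK$. This proves (ii). These estimates also give $\norm{\bx-\bc_{k-1}}\le2R_k$.

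For a fan point, the last claim follows from (ii). For a channel point, take $s$ from (i), and put $\bp=\bgam(t_{k-1}+s)$ and $\rho=t_{k-1}+s-t_i\ge s$. Then $\norm{\bx-\bc_i}\le1.01\rho+2\mu\ell$. If this distance exceeds $\theta\ell=100\mu\ell$, then $\rho\ge97\mu\ell$, and hence $\norm{\bx-\bp}\le0.023\rho$. It follows that
\[
\norm{\mathbf P(\bx-\bc_i)}\le0.043\rho,\qquad
\pi(\bx-\bc_i)\ge0.977\rho,
\]
so $\bx-\bc_i\in\KK$.
\end{proof}

\subsection{Agreement on later regions}

Condition \eqref{eq:clear} keeps the path away from the query points. The next lemma shows that it also keeps later modifications away from their shadows.

\begin{lemma}[Agreement with the comparison function]
\label{lem:agree}
If the path clears $\bq_1,\ldots,\bq_N$, then $f_k=h_k$ on $\overline{U_n}$ whenever $0\le k<n\le N$.
\end{lemma}

\begin{proof}
We use induction on $k$, starting from $f_0=h_0$. Let $1\le k<n$ and $\bx\in\overline{U_n}$. The induction hypothesis and \eqref{eq:margin} give
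\[
f_k(\bx)=\min\{h_{k-1}(\bx),\psi_k(\bx)\},
\]
whether or not $\bx\in U_k$. We have to show that $\psi_k$ can be replaced here by $\phi_k$. Put $r=\norm{\bx-\bc_k}$. If $r\le\theta R_k$, then $\psi_k(\bx)=b_k(\bx)=\phi_k(\bx)$.

Assume from now on that $r>\theta R_k$. By Lemma~\ref{lem:location}(iii), $\bx\in\bc_k+\KK$, so $\bc_k$ is the point of $[\bc_{k-1},\bc_k]$ nearest to $\bx$. The set $\Omega_k$ lies within $R_k/4$ of that segment. Therefore
\begin{equation}
\psi_k(\bx)\ge\phi_k(\bx).
\label{eq:psi-phi}
\end{equation}
If $r\ge R_k/2$, then
\[
\phi_k(\bx)-b_k(\bx)\ge r/2>6\mu r\ge\mu(\norm{\bx-\bc_{k-1}}+\ell).
\]
By \eqref{eq:growth} and \eqref{eq:psi-phi}, both $\phi_k(\bx)$ and $\psi_k(\bx)$ then exceed $h_{k-1}(\bx)$, and the two minima agree.

It remains to treat $\theta R_k<r<R_k/2$. Let $k^*=k+m^{\nu(k)}$, the first integer after $k$ whose level is at least $\nu(k)$. By \eqref{eq:block},
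\begin{equation}
t_{k^*-1}-t_k\le2\mu R_k,\qquad t_{k^*}-t_k\ge R_k.
\label{eq:next}
\end{equation}

\medskip\noindent\emph{The point $\bx$ is a channel point of step $k^*$.}
If $n<k^*$, then $R_n\le R_k/\Lambda\le\mu R_k$. Lemma~\ref{lem:location}(iii) and \eqref{eq:next} would give $r\le5\mu R_k<\theta R_k$. Hence $n\ge k^*$, and $t_n-t_k\ge\max\{R_k,R_n\}$. If $\bx$ were a fan point of step $n$, we would have
\[
r\ge\pi(\bx)-t_k\ge t_n-t_k-3\mu R_n\ge(1-3\mu)R_k>R_k/2.
\]
So $\bx$ is a channel point. Take $\bp=\bgam(t_{n-1}+s)$ from Lemma~\ref{lem:location}(i), and put $\rho=t_{n-1}+s-t_k\ge s$. Then
\[
\rho\le r+\norm{\bx-\bp}\le R_k/2+2\theta\rho+2\mu\ell,
\]
so $\rho<0.6R_k$. By \eqref{eq:next}, this forces $n=k^*$.

\medskip\noindent\emph{The point $\bx$ is not in a shadow.}
We now have $\norm{\bx-\bp}\le2\theta R_k$ and $\norm{\bc_k-\bc_{n-1}}\le2\theta R_k$. Each point of $[\bc_k,\bx]$ is therefore within $2\theta R_k$ of $[\bc_{n-1},\bp]$. The latter segment consists of points $\bgam(t)$ with $t\ge t_k$, and for these $\sigma_i(t)\ge R_k$ whenever $i<k$. Thus \eqref{eq:clear} gives
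\[
\dist(\bq_i,[\bc_k,\bx])\ge3\theta R_k\qquad(i<k).
\]
The point of $[\bc_k,\bx]$ at distance $\min\{r,R_k/4\}$ from $\bc_k$ therefore belongs to $F_k$. This gives $\psi_k(\bx)\le\phi_k(\bx)$, and \eqref{eq:psi-phi} gives equality.
\end{proof}

\subsection{Goldstein nonstationarity}

We need a common ascent direction in two situations: where only $\psi_k$ is active, and where $\psi_k$ meets $h_{k-1}$.

\begin{lemma}[Common ascent directions]
\label{lem:ascent}
Let $1\le k\le N$.
\begin{enumerate}[(i)]
\item If $\norm{\bx-\bc_k}\ge\kappa$, then $\ip{\bg}{\dir(\bx-\bc_k)}\ge\lambda/2$ for all $\by\in\BB_{6\delta}(\bx)$ and $\bg\in\partial\psi_k(\by)$. The same holds for $k=0$ with $\psi_0=b_0$.
\item If $\psi_k(\bz)=h_{k-1}(\bz)$, then $D=\BB^\circ_{3\delta}(\bz)$ is contained in $U_k$. There is a unit vector $\bu$ such that $\ip{\bg}{\bu}\ge\lambda/2$ for all $\by\in D$ and $\bg\in\partial\psi_k(\by)\cup\partial h_{k-1}(\by)$.
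\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Omega_k$ is star-shaped, $\dist(\bc_k+s(\by-\bc_k),\Omega_k)\le s\dist(\by,\Omega_k)$ for $0\le s\le1$. Hence $\psi_k$ increases at rate at least $\lambda$ along rays from $\bc_k$, as does $\psi_0$. The inequality $\ip{\bg}{\by-\bc_k}\ge\lambda\norm{\by-\bc_k}$ therefore holds for gradients, and by limits and convex combinations for all $\bg\in\partial\psi_k(\by)$. Using $\norm{\bg}\le2$ and $\lambda\kappa=40\delta$, we obtain
\[
\ip{\bg}{\bx-\bc_k}\ge\lambda\norm{\bx-\bc_k}-18\delta
\ge\frac\lambda2\norm{\bx-\bc_k}.
\]
This proves (i).

For (ii), Lipschitz continuity gives $|\psi_k-h_{k-1}|\le12\delta$ on $D$, so $D\subseteq U_k$ by \eqref{eq:margin}. Moreover, by \eqref{eq:cones},
\begin{equation}
\norm{\bz-\bc_{k-1}}\ge\dist(\bz,\Omega_k)=h_{k-1}(\bz)-b_k(\bz)\ge\kappa.
\label{eq:seam}
\end{equation}
In particular, $D$ does not meet $\Omega_k$. Put $\bu_0=\dir(\bz-\bc_{k-1})$. By \eqref{eq:dir},
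\begin{equation}
\norm{\dir(\by-\bc_{k-1})-\bu_0}\le6\delta/\kappa\le\lambda
\qquad(\by\in D).
\label{eq:u0}
\end{equation}

\medskip\noindent\emph{Subgradients of $h_{k-1}$.}
Let $\by\in D$. If $\norm{\by-\bc_{k-1}}\le\theta\ell$, then $h_{k-1}=b_{k-1}$ near $\by$. Otherwise, Lemma~\ref{lem:location}(iii) shows that $\by-\bc_{k-1}$ is a nonzero element of $\KK$, and hence so is $\by-\bc_i$ for every $i<k$. The directions of these vectors differ by at most $1/10$. The subgradients of $\phi_i$ at $\by$ are multiples of $\dir(\by-\bc_i)$ with coefficients at least $\lambda$. In both cases, \eqref{eq:min-rule} and \eqref{eq:u0} express each element of $\partial h_{k-1}(\by)$ as a convex combination of vectors of norm at least $\lambda$ whose directions are within $0.2$ of $\bu_0$.

The required bound for $h_{k-1}$ thus holds for every unit vector $\bu$ with $\ip{\bu_0}{\bu}\ge0.7$. We now choose such a vector that also works for $\psi_k$.

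\medskip\noindent\emph{The ball $D$ contains a fan point $\bx$.}
Take $\bu=\dir(\bx-\bc_k)$. Since $\bx\notin Q_k$, we have $\norm{\bx-\bc_k}>\theta R_k\ge\kappa$, so (i) gives the bound for $\psi_k$ on $D$. Lemma~\ref{lem:location}(ii) and \eqref{eq:dir} give
\[
\norm{\bu-\be}\le\frac1{20}+\frac{6\mu}{\theta}=0.11.
\]
The same lemma and \eqref{eq:u0} give $\norm{\bu_0-\be}\le1/20+\lambda$. Hence $\ip{\bu_0}{\bu}\ge0.7$.

\medskip\noindent\emph{The ball $D$ contains only channel points.}
On $D$ we have $\psi_k=b_k+\dist(\cdot,Q_k)$. This function is continuously differentiable there, with
\[
\nabla\psi_k(\by)=\lambda\dir(\by-\bc_k)+\dir(\by-\Pi_{Q_k}\by).
\]
Put $\bn=\dir(\bz-\Pi_{Q_k}\bz)$. The map $\by\mapsto\by-\Pi_{Q_k}\by$ is $1$-Lipschitz, so \eqref{eq:dir} and \eqref{eq:seam} give $\norm{\nabla\psi_k(\by)-\bn}\le2\lambda$ on $D$. Since $Q_k$ is convex and contains $\bc_{k-1}$, we have $\ip{\bn}{\bu_0}\ge0$. The vector $\bu=\dir(\bn+\bu_0)$ therefore satisfies
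\[
\ip{\bu_0}{\bu}=\ip{\bn}{\bu}\ge1/\sqrt2>0.7,
\]
and $\ip{\nabla\psi_k(\by)}{\bu}\ge0.7-2\lambda\ge\lambda/2$.
\end{proof}

\begin{proposition}[Consistency and nonstationarity]
\label{prop:construction}
Suppose that the path clears $\bq_1,\ldots,\bq_N$. Then:
\begin{enumerate}[(i)]
\item each $f_k$ is $2$-Lipschitz, and $f_N(\mathbf0)-\inf f_N\le2.01\lambda t_N$;
\item $f_N=f_i$ on a neighborhood of $\bq_i$, for every $i$;
\item $\dist(\mathbf0,\partial_\delta f_N(\bq_i))\ge\lambda/2$, for every $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:agree} gives $f_{k-1}=h_{k-1}$ on $U_k$. Hence
\begin{equation}
f_k=\min\{h_{k-1},\psi_k\}\ \text{ on }U_k,
\qquad
f_k=f_{k-1}\ \text{ on }\{\psi_k>h_{k-1}\}.
\label{eq:cover}
\end{equation}
By \eqref{eq:margin}, these two open sets cover $\RR^d$. By induction, $f_k$ is $2$-Lipschitz near every point, and so it is $2$-Lipschitz on $\RR^d$. Also $f_N(\mathbf0)\le b_0(\mathbf0)=0$ and $\inf f_N\ge a_N\ge-2.01\lambda t_N$. This proves (i).

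For (ii), it suffices to show that $\bq_i\notin\overline{U_k}$ for $k>i$. The definition of the fan gives $\dist(\bq_i,F_k)\ge\theta R_k>3\mu R_k$. For $s\in[0,R_k]$, condition \eqref{eq:clear} gives
\[
\norm{\bq_i-\bgam(t_{k-1}+s)}\ge5\theta\max\{s,\ell\}>2\theta s+2\mu\ell.
\]
By Lemma~\ref{lem:location}, $\bq_i$ is neither a fan point nor a channel point.

For (iii), we prove by induction on $k$ that
\begin{equation}
\dist(\mathbf0,\partial_\delta f_k(\bx))\ge\lambda/2
\qquad\text{whenever }\norm{\bx-\bc_k}\ge\kappa.
\label{eq:nonstationary}
\end{equation}
The case $k=0$ is Lemma~\ref{lem:ascent}(i). For $k\ge1$, the continuous function $\psi_k-h_{k-1}$ either has a zero in $\BB_\delta(\bx)$ or has constant sign there.

If it vanishes at $\bz\in\BB_\delta(\bx)$, then $\BB_\delta(\bx)\subset\BB^\circ_{3\delta}(\bz)$. The claim follows from Lemma~\ref{lem:ascent}(ii), \eqref{eq:cover}, and \eqref{eq:min-rule}. If it is negative, then $f_k=\psi_k$ on a neighborhood of $\BB_\delta(\bx)$, and Lemma~\ref{lem:ascent}(i) applies. If it is positive, then $f_k=f_{k-1}$ on a neighborhood of $\BB_\delta(\bx)$, and
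\[
\norm{\bx-\bc_{k-1}}\ge\dist(\bx,\Omega_k)>h_{k-1}(\bx)-b_k(\bx)\ge\kappa,
\]
so the induction hypothesis applies. This proves \eqref{eq:nonstationary}. Finally, \eqref{eq:clear} at $t=t_N$ gives $\norm{\bq_i-\bc_N}\ge5\theta\ell\ge\kappa$.
\end{proof}

\section{The deterministic query complexity lower bound}
\label{sec:lower}

A larger $m$ fits more steps into the available gap, but it also widens the channels and leaves fewer directions for them. We first balance these two effects. We then show that some path clears the queries that it induces.

\subsection{Choice of scalar parameters}

\begin{lemma}[Balancing steps against directions]
\label{lem:parameters}
Under the assumptions of Theorem~\ref{thm:main}, put $N=T+1$ and $\lambda=5\epsilon/L$. There is an integer $m\ge2$ for which the parameters \eqref{eq:parameters} satisfy
\[
\theta\le10^{-3},\qquad
N\le(1000\theta)^{-(d-1)},\qquad
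\frac L2\cdot2.01\lambda t_N\le\Delta.
\]
\end{lemma}

\begin{proof}
Let $X=cL/\epsilon$. Since $N\ge2$, condition \eqref{eq:budget} implies $X>1$. Take $m=\lceil X^{(d-1)/(J+d-1)}\rceil$, so that $2\le m\le2X^{(d-1)/(J+d-1)}$. Then
\[
1000\theta=10^7m\lambda=\frac{m}{2X}\le X^{-J/(J+d-1)}<1.
\]
Together with \eqref{eq:budget}, this proves the first two claims. Condition \eqref{eq:budget} also gives $N\le m^J$, so \eqref{eq:block} yields $t_N\le(1+2\mu)\ell\Lambda^J$. Since $\lambda\ell=8\delta L/\epsilon$ and $\Lambda=L/(500\epsilon)$,
\[
\frac L2\cdot2.01\lambda t_N
\le12L\delta\,\frac L\epsilon\left(\frac{L}{500\epsilon}\right)^J
\le L\delta\left(\frac L\epsilon\right)^{J+1}\le\Delta.
\qedhere
\]
\end{proof}

\subsection{A resisting-oracle argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After a translation, $\bx_0=\mathbf0$. Fix $A$ and take the parameters of Lemma~\ref{lem:parameters}. In the ball of radius $1/50$ in $\be^\perp$, let $\mathcal W$ be a maximal set with pairwise distances at least $20\theta$. This set is finite, and the balls of radius $20\theta$ around its points cover the original ball. Comparing $(d-1)$-dimensional volumes gives
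\[
|\mathcal W|\ge(1000\theta)^{-(d-1)}\ge N.
\]

\medskip\noindent\emph{One execution for each path.}
For $(\bv_1,\ldots,\bv_N)\in\mathcal W^N$, define $\bq_1,\ldots,\bq_N$ recursively. If the action of $A$ after $k-1$ responses is a query or a return, let $\bq_k$ be the queried or returned point. If $A$ has already returned, or never produces another action, let $\bq_k=\mathbf0$. Define $f_k$ by \eqref{eq:fk}. When $\bq_k$ is a query, answer with $(L/2)f_k$ if this function is Lipschitz, and with the zero function otherwise. By induction, $\bq_k$ depends only on $\bv_1,\ldots,\bv_{k-1}$.

\medskip\noindent\emph{Choice of the path.}
Call $\bq_i$ a \emph{hit} if
\[
\norm{\bq_i-\bgam(t')}<10\theta\sigma_i(t'),
\qquad\text{where }t'=\pi(\bq_i).
\]
Choose the sequence uniformly from the finite set $\mathcal W^N$, and condition on $\bv_1,\ldots,\bv_{i-1}$. This fixes $\bq_i$, $t'$, and an index $k\ge i$ with $s_k(t')=\sigma_i(t')$. A hit is impossible if $\sigma_i(t')=0$. Otherwise, condition also on all remaining vectors except $\bv_k$. Then $\bgam(t')$ is a fixed vector plus $\sigma_i(t')\bv_k$, so a hit confines $\bv_k$ to an open ball of radius $10\theta$. Such a ball contains at most one point of $\mathcal W$. Thus $\bq_i$ is a hit with probability at most $1/|\mathcal W|$.

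The point $\bq_1=\mathbf0$ is never a hit. Since $(N-1)/|\mathcal W|<1$, some sequence produces no hit. Fix it.

This path clears $\bq_1,\ldots,\bq_N$. Suppose instead that $\norm{\bq_i-\bgam(t)}<5\theta\sigma_i(t)$ for some $i$ and $t$. Then $t'=\pi(\bq_i)$ satisfies $|t'-t|<5\theta\sigma_i(t)$. Because $\sigma_i$ is $1$-Lipschitz, $\sigma_i(t')\ge(1-5\theta)\sigma_i(t)$. Hence
\[
\norm{\bq_i-\bgam(t')}=\norm{\mathbf P\bq_i-\mathbf P\bgam(t')}
\le\left(1+\frac1{50}\right)5\theta\sigma_i(t)<10\theta\sigma_i(t'),
\]
and $\bq_i$ would be a hit.

\medskip\noindent\emph{A fixed objective.}
Set $f=(L/2)f_N$. By Proposition~\ref{prop:construction}(i) and Lemma~\ref{lem:parameters}, $f\in\mathcal F_d(L,\Delta;\mathbf0)$, and the response to each query $\bq_k$ was $(L/2)f_k$. By Proposition~\ref{prop:construction}(ii), this response agrees with $f$ near $\bq_k$. Locality and determinism now show, by induction on the calls, that the execution of $A$ on $f$ coincides with the constructed execution up to and including the action that follows response $T$, if it gets that far.

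The first $T$ queries, and any output produced within $T$ calls, are therefore among $\bq_1,\ldots,\bq_N$. By Proposition~\ref{prop:construction}(iii),
\[
\dist(\mathbf0,\partial_\delta f(\bq_i))\ge\frac{L\lambda}{4}=\frac54\epsilon>\epsilon.
\]
Thus $A$ does not return a valid point within $T$ calls, and $\tau_A(f)>T$.
\end{proof}

\section{A deterministic upper bound}
\label{sec:upper}

The algorithm maintains a point and a convex region that cannot be left from that point by descent at a prescribed slope. Each round intersects the region with a smaller ball and raises the slope slightly. Nets are placed on spheres, which accounts for the exponent $d-1$.

\subsection{A net on the sphere}

For $0<\alpha<2$, Ding and Yuan \cite[Lemma~5.1 and Appendix~B]{DY} construct, by a finite deterministic computation, a set $\mathcal V$ of unit vectors with pairwise distances greater than $\alpha$ such that every unit vector is within $\alpha$ of $\mathcal V$. The balls of radius $\alpha/2$ around its points are disjoint and lie in the shell between radii $1-\alpha/2$ and $1+\alpha/2$. Therefore
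\begin{equation}
|\mathcal V|\le\frac{(1+\alpha/2)^d-(1-\alpha/2)^d}{(\alpha/2)^d}
\le2d\left(1+\frac2\alpha\right)^{d-1}.
\label{eq:net}
\end{equation}

\subsection{Trapping with spheres}

Fix integers $\varrho\ge2$ and $n\ge1$ with $\varrho^n\ge\Gamma$. Use the net with $\alpha=\epsilon/(8nL)$, and set
\[
r_i=\frac{4\Delta}{\epsilon\varrho^i},\qquad
\eta_i=\frac\epsilon2\left(1+\frac in\right)\qquad(0\le i\le n).
\]
Then $r_n\le\delta/2$ and $\eta_n=\epsilon$. The function $g$ in Algorithm~\ref{alg:trap} is always $f$ composed with projections onto known balls. It is therefore $L$-Lipschitz, and each of its values costs one call. Values are stored and reused.

\begin{algorithm}[H]
\caption{Deterministic trapping with spheres}
\label{alg:trap}
\begin{algorithmic}[1]
\STATE Set $\bx\leftarrow\bx_0$ and $g\leftarrow f$, and evaluate $g(\bx)$.
\FOR{$i=1,\ldots,n$}
\STATE Start with an empty list of centers.
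\REPEAT
\STATE If no center is within $r_i/2$ of $\bx$, add $\bx$ to the list and evaluate $g$ on $\bx+r_i\mathcal V$.
\STATE Let $\bp$ be the first center within $r_i/2$ of $\bx$.
\STATE If some $\by\in\bp+r_i\mathcal V$ has $g(\by)\le g(\bx)-\eta_{i-1}\norm{\by-\bx}$, move $\bx$ to the first such $\by$.
\UNTIL{no move is made}
\STATE Set $B_i=\BB_{r_i}(\bp)$ and $g\leftarrow g\circ\Pi_{B_i}$.
\ENDFOR
\STATE Return $\bx$.
\end{algorithmic}
\end{algorithm}

Put $B_0=\BB_{r_0}(\bx_0)$ and $C_i=B_0\cap\cdots\cap B_i$.

\begin{lemma}[The trapping inequality]
\label{lem:trap}
Each round terminates and creates at most $\min\{(1+4\varrho)^d,\,9\varrho L/\epsilon\}$ centers. After $i$ rounds, $g=f$ on $C_i$, and
\begin{equation}
g(\bz)+\eta_i\norm{\bz-\bx}>g(\bx)
\qquad\text{for all }\bz\notin\interior C_i.
\label{eq:trap}
\end{equation}
In particular, $\bx\in\interior C_i$.
\end{lemma}

\begin{proof}
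For $i=0$, inequality \eqref{eq:trap} follows from $\eta_0r_0=2\Delta$. Assume that it holds with index $i-1$ at the start of round $i$. A move from $\bx$ to $\by$ preserves it, because for $\bz\notin\interior C_{i-1}$,
\[
g(\bz)+\eta_{i-1}\norm{\bz-\by}>g(\bx)-\eta_{i-1}\norm{\by-\bx}\ge g(\by).
\]
All iterates of the round thus lie in $B_{i-1}$, where $g$ varies by at most $2Lr_{i-1}$. A move has length at least $r_i/2$ and lowers $g$ by at least $\epsilon r_i/4$. There are at most $8\varrho L/\epsilon$ moves, and hence at most $9\varrho L/\epsilon$ centers. The centers are also more than $r_i/2$ apart, so a volume comparison bounds their number by $(1+4\varrho)^d$.

Consider the end of the round, before $g$ is updated. The function $\bz\mapsto g(\bz)+\eta_{i-1}\norm{\bz-\bx}$ is $2L$-Lipschitz and exceeds $g(\bx)$ on $\bp+r_i\mathcal V$. On the boundary of $B_i$ it therefore exceeds $g(\bx)-2L\alpha r_i$. There $\norm{\bz-\bx}\ge r_i/2$, and $\eta_i-\eta_{i-1}=4L\alpha$. Hence
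\[
g(\bz)+\eta_i\norm{\bz-\bx}>g(\bx)\qquad\text{whenever }\norm{\bz-\bp}=r_i.
\]
If $\bz\notin\interior B_i$, then $\Pi_{B_i}\bz$ lies on this sphere and is no farther from $\bx$ than $\bz$ is. So \eqref{eq:trap} holds at $\bz$ for the updated function. On $B_i$ the update changes nothing. Thus $g=f$ on $C_i$, and for $\bz\in\interior B_i\setminus\interior C_{i-1}$, inequality \eqref{eq:trap} follows from the one with index $i-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bx$ be the output, and let $\by$ minimize $f+\epsilon\norm{\,\cdot-\bx}$ over the compact set $C_n$. By Lemma~\ref{lem:trap}, $\by$ is an interior point. The optimality condition and the sum rule give $\mathbf0\in\partial f(\by)+\BB_\epsilon(\mathbf0)$. Also $\norm{\by-\bx}\le2r_n\le\delta$, so the output has the stated property.

Write $\omega=L/\epsilon$. By Lemma~\ref{lem:trap} and \eqref{eq:net}, the number of calls is at most
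\[
1+2dn\,(17n\omega)^{d-1}\min\{(1+4\varrho)^d,\,9\varrho\omega\}.
\]
For $\varrho=2$ and $n=n_1$, the inequality $3d\,9^d\le486^{d-1}$ bounds this by $n_1(10^4n_1\omega)^{d-1}$. For $\varrho=2^d$ and $n=n_d$, it is at most $19d\,2^d17^{d-1}(n_d\omega)^d\le(10^4n_d\omega)^d$. Choosing the better of the two settings gives \eqref{eq:upper}.
\end{proof}

\section{Conclusions and discussion}
\label{sec:scope}

The exponent $d/2$ in the earlier lower bounds does not describe the problem at small radii. There the deterministic complexity has exponent $d-1$. The lower bound allows a local oracle and the upper bound uses only values, so derivative information does not change this exponent.

\subsection{Accuracy and radius}

Three gaps remain. First, Theorem~\ref{thm:main} passes the exponent $d/2$ only when $\Delta/(L\delta)$ exceeds roughly $(L/\epsilon)^d$, and we do not claim that its exponent is optimal when $J$ is comparable to $d$. Second, our bounds do not determine the dependence on $\log(1/\delta)$ when $d$ and $\epsilon$ are fixed. Third, the small constant $c$ makes Theorem~\ref{thm:main} uninformative at moderate values of $\epsilon/L$, where \eqref{eq:known} remains the stronger lower bound.

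\subsection{The role of determinism}

Randomness enters the proof only to select one path from a finite set. The fans are cut to avoid the points that the algorithm actually queried, so different seeds of a randomized algorithm would lead to different objectives. The argument therefore gives no lower bound for randomized algorithms.

\end{document}
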